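# Resplitting the Sample: Sharp Worst-Case Tail Probabilities for Repeated Cross-Fitting with Unbiased Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated cross-fitting is meant to recover the precision lost to sample splitting. We determine how much it recovers in the tails when the machine learning method is arbitrary. We assume that the scores are unbiased given the training data, with bounded fourth moments and variance bounded below. The number of folds $K$ is fixed, the sample size tends to infinity, and then the level $\alpha$ tends to zero. First, the usual test based on averaging over all splits has worst-case size $\alpha^{1/K+o(1)}$. The smallest critical value valid for every learner is $\sqrt K z_\alpha-(1+o(1))\sqrt{2(K-1)\log z_\alpha}$. Second, the worst-case probability that $k$ independent splits all reject is $\alpha\{\log(1/\alpha)\}^{-(k-1)/2+o(1)}$. At sufficiently small levels, the median of three or more split p-values is therefore valid without the customary doubling. We also find exact second-order constants for quantiles taken over all splits. Marginal correlation screening attains each of these rates.

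**Key Words:** average treatment effect, repeated cross-fitting, honest inference, p-value aggregation, reverse hypercontractivity

## 1 Introduction

Sample splitting lets a researcher learn a model on one part of the data and conduct inference on another. The cost is that inference uses only part of the sample. Ratkovic (2019), following Chernozhukov et al. (2018), responds by rotating the roles of three subsamples, resplitting many times, and averaging. His formal results concern a single split and assume that the learner converges at rate $n^{-1/4}$. His case for repetition rests on a more general intuition: each split gives an honest, unbiased estimate, and the average uses all of the data.

We ask how far that intuition goes once the convergence assumption is removed. The question arises in randomized experiments, where a split estimate can be exactly unbiased no matter what the learner does. It also arises in tests for effect heterogeneity, where under the null there is nothing for the learner to converge to.

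We work throughout with conditionally unbiased scores that satisfy moment bounds and with a fixed number of folds. We let the sample size grow first and the significance level shrink second. In this setting we obtain two results, each with matching upper and lower bounds.

The first is negative. To first order, the worst-case tail of the fully averaged estimator is the tail of a single hold-out fold. With three subsamples, a nominal level $\alpha$ can be an actual level $\alpha^{1/3+o(1)}$. The worst case is produced by selecting a covariate through its marginal correlation, a simple version of the screening step in Ratkovic's implementation. Repetition helps at second order, and we find the exact amount.

The second is positive. No learner can make a false rejection at a small level likely to recur on an independently drawn split. As a result, the standard practice of doubling the median p-value across splits is unnecessary at sufficiently small levels. No stability condition is required.

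Both results come from one comparison. Outside an event of controlled probability, the large split statistics of any learner are bounded by the pattern that screening produces.

## 2 Three Principles

The first principle is *honesty*: the observations used to evaluate a score are not used to learn it.

The second is *conditional unbiasedness*. Let $O_i=(Y_i,T_i,X_i)$ contain an outcome, a treatment, and covariates. Under ignorability, the average causal effect in Ratkovic (2019) is $\theta=\mathbb E\{\mathrm{Cov}(Y,T\mid X)/\mathrm{Var}(T\mid X)\}$. Suppose the design fixes $g(X)=\mathbb E(T\mid X)$ and $\sigma_T^2(X)=\mathrm{Var}(T\mid X)$. Then the score

$$\psi(O)=\widehat\beta(X)+\frac{T-g(X)}{\sigma_T^2(X)}\{Y-\widehat f(X)-\widehat\beta(X)T\}\tag{1}$$

has mean $\theta$ for any fitted functions $\widehat f$ and $\widehat\beta$. Any failure of inference must then come from reusing the data across splits.

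The third is *repetition*: the results of many random splits are combined. We study what the first two principles guarantee about the third.

## 3 Overview and Existing Work

### 3.1 Risk 1: The Variance Does Not Determine the Tails

Normal approximations for cross-fitting are available when the learner is consistent or stable (Chernozhukov et al., 2018; Bayle et al., 2020; Fava, 2025). For arbitrary learners, Blum, Kalai and Langford (1999) show that the moments of a $K$-fold error estimate are no worse than those of one hold-out fold. Two recent preprints give sharp worst-case bounds on the variance of cross-validation (arXiv:2612.41595; arXiv:2612.42377), the second allowing repeated partitions.

Judged by variance, repetition does well. After averaging over all splits, the true variance asymptotically exceeds the nominal one by a factor of at most $K(1-1/K)^{K-1}$; we recall the argument in Appendix A.1. This factor is $1$ for two folds and $4/3$ for three. We show that the corresponding factor in the tails is $K$.

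### 3.2 Risk 2: Generic Corrections Ignore How the P-Values Arise

A second literature combines split p-values using bounds that hold under any dependence. Twice the median is a valid p-value, as is the $\gamma$-quantile divided by $\gamma$ (Rüger, 1978; Meinshausen, Meier and Bühlmann, 2009). Chernozhukov, Demirer, Duflo and Fernández-Val (2025) remove the doubling under a concentration condition. Guo and Shah (2025) estimate the dependence by subsampling, and Gasparin, Wang and Ramdas (2025) construct improved rules from exchangeability.

Exchangeability alone cannot justify the plain median. On an event of probability nearly $2\alpha$, just over half of a long exchangeable sequence of p-values can fall below $\alpha$. We show that p-values produced by resplitting one sample cannot behave this way when $\alpha$ is small. We know of no earlier determination of the worst-case tails for either the mean or the quantile rules.

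## 4 Repeated Cross-Fitting with an Arbitrary Learner

Fix $K\ge2$, let $n=Kb$, and write $\rho=\sqrt{1-1/K}$. A *split* is a pair $s=(B,\omega)$. The inference fold $B$ is a uniformly chosen set of $b$ indices, and $\omega$ is an independent uniform seed. The seed carries any internal randomization, such as dividing the training data into two further subsamples. We write $\mu$ for probability or expectation over $s$ with the data held fixed.

**Assumption 1 (Honest, Unbiased Scores)**

1. *Random sample:* $O_1,\dots,O_n$ are independent draws from a law $P$ on a Euclidean space.
2. *Honesty:* The function $\psi_s$ is determined measurably by $s$ and $(O_i)_{i\notin B}$.
3. *Unbiasedness:* $\int\psi_s\,dP=\theta$.
4. *Moments:* $\sigma_s^2=\int(\psi_s-\theta)^2dP\ge1/A$ and $\int(\psi_s-\theta)^4dP\le A$ for a constant $A$.

The law and the learner may change with $n$. For a rejection event $\mathcal R$, define

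$$\mathrm{size}(\mathcal R)=\sup\ \limsup_{n\to\infty}\Pr(\mathcal R),$$

where the supremum is over all $A$ and all sequences of laws and learners satisfying Assumption 1. We write $\overline\Phi=1-\Phi$ and $z_\alpha=\overline\Phi^{-1}(\alpha)$.

### 4.1 Combining All Splits

Let $\widehat\theta_s$ and $\widehat\sigma_s^2$ be the mean and variance of $\psi_s(O_i)$ over $i\in B$. The split statistic is $t_s=\sqrt b(\widehat\theta_s-\theta)/\widehat\sigma_s$. Ratios with a zero denominator are set to zero. A *rotation* consists of splits $s_1,\dots,s_K$, each with law $\mu$, whose folds form a uniformly random partition.

For fixed $\gamma\in(0,1)$, we consider three rules.

- The *mean rule* is $\mathsf M=\sqrt b\,\mu[\widehat\theta_s-\theta]/\sqrt{\mu[\widehat\sigma_s^2]}$.
- The *split quantile* $\mathsf Q_\gamma$ is the largest $x$ with $\mu(t_s\ge x)\ge\gamma$.
- The *cross-fit quantile* $\mathsf C_\gamma$ is the largest $x$ such that $K^{-1}\sum_k t_{s_k}\ge x$ for at least a fraction $\gamma$ of rotations.

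The z-statistic reported after repeated cross-fitting is $\sqrt K\,\mathsf M$. It results from applying equations (24)–(25) of Ratkovic (2019) to the score averages, with full-sample standard errors, as the number of repetitions grows.

Let $m_{K,\gamma}$ be the $\gamma$-quantile of $\max_k(N_k-\overline N)$, where $N_1,\dots,N_K$ are independent standard normal variables with average $\overline N$.

**Proposition 1 (Worst-Case Tails)** *Under Assumption 1, for fixed $K$ and $\gamma$, as $x\to\infty$,*

$$\mathrm{size}(\mathsf M\ge x)=\overline\Phi\Big(x+(1+o(1))\,\rho\sqrt{2\log x}\Big),\tag{2}$$

$$\mathrm{size}(\mathsf Q_\gamma\ge x)=\overline\Phi\Big(x+2\rho\,\Phi^{-1}\big(\tfrac{1+\gamma}{2}\big)+o(1)\Big),\tag{3}$$

$$\mathrm{size}(\mathsf C_\gamma\ge x)=\overline\Phi\big(x+m_{K,\gamma}+o(1)\big).\tag{4}$$

**Proof:** *See Appendix B for the upper bounds and Appendix C for the lower bounds.*

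A single hold-out fold has size $\overline\Phi(x)$. The second term in each display is therefore the entire guaranteed gain from rotating and repeating. Setting $x=z_\alpha/\sqrt K$ in (2), and then inverting (2), gives the following.

**Corollary 1 (The Reported Test)** *Under Assumption 1, as $\alpha\to0$, the test that rejects when $\sqrt K\,\mathsf M\ge z_\alpha$ has size $\alpha^{1/K+o(1)}$. The infimum of the critical values for $\sqrt K\,\mathsf M$ that give size at most $\alpha$ is*

$$\sqrt K\,z_\alpha-(1+o(1))\sqrt{2(K-1)\log z_\alpha}.$$

The same expansion holds for two-sided intervals, since a factor of two in probability is absorbed by the error term.

### 4.2 Combining Finitely Many Splits

We next draw splits independently from $\mu$.

**Proposition 2 (Recurrence of a False Rejection)** *Fix $k\ge2$ and let $s_1,\dots,s_k$ be independent splits. Under Assumption 1, there are $c,x_0>0$, depending only on $K$ and $k$, such that for $x\ge x_0$,*

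$$c\,\frac{\overline\Phi(x)}{x^{k-1}}\ \le\ \mathrm{size}\Big(\min_{j\le k}t_{s_j}\ge x\Big)\ \le\ \overline\Phi(x)\Big(\frac{\log^3x}{x}\Big)^{k-1}.$$

**Proof:** *See Appendices B and C.*

**Corollary 2 (The Median P-Value)** *Under Assumption 1, there is $\alpha_0(K)>0$ such that the following holds for $\alpha\le\alpha_0$. For any number $S\ge3$ of independent splits, possibly depending on $n$,*

$$\mathrm{size}\Big(\operatorname*{median}_{j\le S}\overline\Phi(t_{s_j})\le\alpha\Big)\le\frac{8\log^3z_\alpha}{z_\alpha}\,\alpha\le\alpha .$$

**Proof:** Rejection requires at least $k=\lceil S/2\rceil\ge2$ rejecting splits. Apply Markov's inequality to the number of rejecting pairs. Then use $S(S-1)/\{k(k-1)\}\le8$ and Proposition 2 for two splits. ∎

### 4.3 Overview of Strategy

Two splits can be spliced into a new honest statistic. We evaluate the first score on observations that lie only in the first fold, and the second score on observations that lie in both. The result has standard normal tails.

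Splicing first shows that splits with large statistics must have nearly the same score. Otherwise, averaging their scores would keep the statistic large while lowering its variance. Given the data, the fold sum of this common score varies normally across splits, with standard deviation $\rho$. We then splice a successful split with another successful split on which that fold sum is larger. This produces an honest statistic beyond the original threshold, so success on many splits must be rarer than success on one.

Reverse hypercontractivity guarantees enough overlapping pairs to carry this out. Liu, van Handel and Verdú (2020) use the same inequality for second-order converses in information theory. Our passage from agreement on overlaps to one common vector is in the spirit of direct product testing (Dinur and Steurer, 2014).

## 5 A Least Favorable Learner

Suppose each observation determines $d$ independent fair signs $\xi_{i1},\dots,\xi_{id}$. The *screening learner* selects the index $\widehat\jmath$ with the largest sum in the training data and returns

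$$\psi_s(O_i)=\theta+\xi_{i\widehat\jmath}.\tag{5}$$

This score satisfies Assumption 1. It arises in two ways in an experiment where the treatment and the covariates are independent fair signs.

- *Covariate adjustment.* Let $Y=\theta T$. Select the covariate most negatively correlated with the treatment, and use $\widehat f(X)=X_{\widehat\jmath}$ and $\widehat\beta=0$ in (1). Then $\xi_{ij}=-T_iX_{ij}$.
- *Testing for heterogeneity.* Let $Y$ be an independent fair sign, so that $\theta=0$. Select the moderator with the largest estimated interaction and test it on the held-out fold. Then $\xi_{ij}=Y_iT_iX_{ij}$.

With many candidates, it is not very rare for one to look strong in the full sample. Once it is strong enough to win in most training sets, most held-out folds confirm it. We choose $d$ so that the rejection region begins at this threshold. The mechanism is the all-or-nothing transition known from sparse estimation (Reeves, Xu and Zadik, 2019).

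## 6 Problems that We Do Not Address

Our results are asymptotic in the level. We do not find the worst-case size at $\alpha=0.05$, and our proof does not give a practically useful value of $\alpha_0$. We require exact conditional unbiasedness, so we do not cover the bias from estimating the treatment model.

The screening learner is not consistent. Our lower bounds therefore do not contradict results that assume convergence rates. They show that those assumptions cannot be replaced by honesty and unbiasedness.

## 7 Conclusion

For unbiased scores and arbitrary learners, repetition controls the variance of a split-sample estimate much better than its tails. At small levels, an interval based on the mean rule that is valid for every learner must be, to first order, as wide as one based on a single fold. Resplitting still creates enough variation that false rejections seldom recur. At small levels, this makes the median p-value valid as it stands.

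## A Background and Preliminaries

Below, $C$ denotes constants depending only on $K$, and $\|\cdot\|$ is the $L^2(P)$ norm. We abbreviate $\sum_{i\in B}h(O_i)$ to $\sum_Bh$.

### A.1 The Variance Bound

This bound is used only for comparison in Section 3.1. In the Hoeffding decomposition $\widehat\theta_s-\theta=\sum_{\mathcal I}f_{s,\mathcal I}$, only index sets with $|\mathcal I\cap B|=1$ appear. By Cauchy–Schwarz,

$$\mathbb E(\mu f_{s,\mathcal I})^2\le\mu(|\mathcal I\cap B|=1)\,\mathbb E\mu f_{s,\mathcal I}^2.$$

If $|\mathcal I|=j$, the first factor on the right is at most $(j/K)\{(n-b)/(n-1)\}^{j-1}$. Its maximum over $j$ tends to $(1-1/K)^{K-1}$. Summing over $\mathcal I$ gives

$$n\,\mathrm{Var}(\mu\widehat\theta_s)\le\{K(1-1/K)^{K-1}+o(1)\}\,\mathbb E\mu\sigma_s^2.$$

### A.2 Standardizing the Scores

Clip $\psi_s-\theta$ at $\pm n^{1/7}$, then center and scale it under $P$. Call the result $h_s$. For large $n$ it has mean zero, variance one, and $|h_s|\le n^{1/6}$. The moment bounds give $\|h_s-(\psi_s-\theta)/\sigma_s\|\to0$ uniformly, and $\mathbb E\mu|\widehat\sigma_s^2-\sigma_s^2|\to0$.

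Put $Z_s=b^{-1/2}\sum_Bh_s$. Jointly over the data and the split, $Z_s\rightsquigarrow\mathcal N(0,1)$. Moreover,

$$t_s-Z_s\xrightarrow{p}0,\qquad \mathsf M\le\{\mu[(Z_s)_+^2]\}^{1/2}+o_p(1),\tag{6}$$

where the second statement follows from Cauchy–Schwarz over $s$.

We also use the combinatorial central limit theorem (Hájek, 1961). Suppose

$$\sum_iw_i=0,\qquad\sum_iw_i^2=n,\qquad\max_i|w_i|\le Cn^{1/6},\tag{7}$$

and let $W_s=b^{-1/2}\sum_{i\in B}w_i$. Over a random rotation, $(W_{s_k})_{k\le K}\rightsquigarrow(N_k-\overline N)_{k\le K}$, uniformly over such vectors $w$. In particular, $W_s\rightsquigarrow\mathcal N(0,\rho^2)$. For every $n$, we have $\mu[W_s^2]\le1$ and $\sum_kW_{s_k}=0$.

### A.3 Overlapping Splits

Give each index an independent uniform label, and let $B$ contain the indices with the $b$ smallest labels. Redraw each label, and the seed, independently with probability $\tau$. This produces a second split $s'=(B',\omega')$. Write $\nu_\tau$ for the law of $(s,s')$, and set

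$$L=B\setminus B',\qquad L'=B'\setminus B,\qquad I=B\cap B',\qquad\kappa=|L|/b.$$

The law $\nu_\tau$ is symmetric and has marginals $\mu$. By the law of large numbers, $\kappa\xrightarrow{p}\tau(1-1/K)<\tau$. By permutation symmetry, given $s$ and $\kappa$, the set $L$ is a uniform subset of $B$ of its size.

**Lemma 1 (Overlap)** *If $\mu(\mathcal E)\ge\epsilon$ and $\mu(\mathcal E')\ge\epsilon$, then $\nu_\tau(\mathcal E\times\mathcal E')\ge\epsilon^{4/\tau}$.*

**Proof:** On a product of finite probability spaces, let $\mathcal T$ be the operator that redraws each coordinate with probability $\tau$. Mossel, Oleszkiewicz and Sen (2013) prove that $\|\mathcal Tf\|_q\ge\|f\|_p$ for positive $f$ whenever $q<p<1$ and $1-\tau\le(1-p)/(1-q)$.

Take $p=\tau/2$ and $q=p/(p-1)$. The reverse Hölder inequality gives $\mathbb E[f'\,\mathcal Tf]\ge\|f'\|_p\|f\|_p$. Letting $f$ and $f'$ tend to indicators gives the lower bound $\{\mu(\mathcal E)\mu(\mathcal E')\}^{2/\tau}$. It extends to uniform labels by approximating sets with finite unions of dyadic boxes. ∎

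For $0<\delta\le2$, define the spliced statistics

$$J=b^{-1/2}\Big(\sum_Lh_s+\sum_Ih_{s'}\Big),\qquad J_\delta=b^{-1/2}\Big(\sum_Lh_s+\mathbf 1\{\|h_s-h_{s'}\|\ge\delta\}\sum_I\frac{h_s+h_{s'}}2\Big).$$

**Lemma 2 (Splicing)** *Fix $\tau\le1/2$ and $x>0$. Jointly over the data and $(s,s')\sim\nu_\tau$,*

$$\limsup_n\Pr(J\ge x)\le e^{-x^2/2},\qquad\limsup_n\Pr(J_\delta\ge x)\le\exp\Big\{-\frac{x^2}{2(1-\delta^2/8)}\Big\}.$$

**Proof:** Suppose $h$ has mean zero, variance at most $v$, and $|h|\le n^{1/6}$. For fixed $\lambda$,

$$\int e^{\lambda h/\sqrt b}dP\le\exp\{\lambda^2v(1+o(1))/(2b)\}.$$

Condition on the two splits. Neither $h_s$ nor $h_{s'}$ uses the observations in $I$, so integrate these first. The function $h_s$ does not use the observations in $L$, so integrate those next. This gives $\mathbb Ee^{\lambda J}\le e^{\lambda^2/2+o(1)}$.

For $J_\delta$, the parallelogram law shows that the function summed over $I$ has variance at most $1-\delta^2/4$. When $\kappa\le1/2$, which has probability tending to one, we obtain $\mathbb Ee^{\lambda J_\delta}\le e^{\lambda^2(1-\delta^2/8)/2+o(1)}$. Both claims follow from Chernoff's bound. ∎

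## B Proof of the Upper Bounds

### B.1 Formal Statement of the Comparison

**Lemma 3 (The Profile of Large Split Statistics)** *There is $z_0(K)$ with the following property. Fix $z\ge z_0$, $1/z\le D\le z/\log^6z$, and $0<\tau\le1/2$. Put*

$$\mathcal H=\{s:Z_s\ge z-D\},\qquad r=2\tau D+16\sqrt{D/z}\,\log^2z.$$

*Under Assumption 1, there are data events $\mathcal G_n$ with*

$$\limsup_n\Pr(\mathcal G_n^c)\le z^{31/\tau}e^{-z^2/2}$$

*on which, for large $n$, both statements below hold.*

*(a) $\mu[Z_s^2\mathbf 1\{Z_s>z\}]\le1$.*

*(b) If $\mu(\mathcal H)\ge1/z$, there are a vector $w$ satisfying (7) and a number $u$ such that every $s\in\mathcal H$, outside a set of measure at most $4z^{-2}$, satisfies*

$$W_s\le u\qquad\text{and}\qquad Z_s\le z+r-(u-W_s).\tag{8}$$

### B.2 Proof of Lemma 3

Set $\delta=4\sqrt{D/z}$, $\Delta=\delta\log z$, and $q=z^{-8/\tau}$. Then $1/z\le\Delta\le4/\log^2z$.

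**Step 1: The event $\mathcal G_n$.** We require (a), together with

$$\nu_{1/2}(J_\delta\ge z-D)\le z^{-60},\qquad\nu_\tau(J\ge z)\le q/2.\tag{9}$$

Since $Z_s\rightsquigarrow\mathcal N(0,1)$ and $\mathbb EZ_s^2=1$, Markov's inequality shows that (a) fails with limiting probability at most $ze^{-z^2/2}$. Also $1-\delta^2/8=1-2D/z\le(1-D/z)^2$. Lemma 2 and Markov's inequality therefore show that (9) fails with limiting probability at most $(z^{60}+2/q)e^{-z^2/2}$. These bounds sum to less than $z^{31/\tau}e^{-z^2/2}$.

We further require that the quantities

$$\mu\Big|b^{-1}\sum_Bh_s\Big|,\qquad\mu\Big|b^{-1}\sum_Bh_s^2-1\Big|,\qquad(\mu\otimes\mu)\Big|b^{-1}\sum_{B\cap B'}\big\{(h_s-h_{s'})^2-\|h_s-h_{s'}\|^2\big\}\Big|\tag{10}$$

be at most $n^{-1/7}$. Each expression inside the absolute values is conditionally centered, with variance $O(n^{-1/3})$. This requirement thus holds with probability tending to one.

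For the rest of the proof, fix data in $\mathcal G_n$ with $\mu(\mathcal H)\ge1/z$.

**Step 2: Overlapping splits in $\mathcal H$ have similar scores.** If $\|h_s-h_{s'}\|\ge\delta$, then

$$J_\delta(s,s')+J_\delta(s',s)=Z_s+Z_{s'}.$$

If also $s,s'\in\mathcal H$, one of the two terms on the left is at least $z-D$. By symmetry and (9),

$$\nu_{1/2}\big(s,s'\in\mathcal H,\ \|h_s-h_{s'}\|\ge\delta\big)\le2z^{-60}.\tag{11}$$

**Step 3: Independent splits in $\mathcal H$ have similar scores.** Let $\Gamma$ be an auxiliary isonormal Gaussian process on $L^2(P)$, and write $\Gamma_s=\Gamma(h_s)$. Thus $\Gamma_s-\Gamma_{s'}\sim\mathcal N(0,\|h_s-h_{s'}\|^2)$. By (11),

$$\mathbb E_\Gamma\,\nu_{1/2}\big(s,s'\in\mathcal H,\ |\Gamma_s-\Gamma_{s'}|>\Delta\big)\le2z^{-60}+2e^{-(\log z)^2/2}\le3z^{-60}.$$

With $\Gamma$-probability at least $1-3z^{-12}$, the measure on the left is below $z^{-48}$. Fix such a realization and put $\epsilon=z^{-6}$.

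Let $x_-$ be the smallest number with $\mu(s\in\mathcal H,\Gamma_s\le x_-)\ge\epsilon$. Let $x_+$ be the largest with $\mu(s\in\mathcal H,\Gamma_s\ge x_+)\ge\epsilon$. By Lemma 1, the product of these two sets has $\nu_{1/2}$-measure at least $\epsilon^8=z^{-48}$. Hence $x_+-x_-\le\Delta$. Outside a set of measure at most $2\epsilon$, every $s\in\mathcal H$ has $\Gamma_s\in[x_-,x_+]$. It follows that

$$\mathbb E_\Gamma\,(\mu\otimes\mu)\big(s,s'\in\mathcal H,\ |\Gamma_s-\Gamma_{s'}|>\Delta\big)\le4\epsilon+3z^{-12}\le5\epsilon.$$

If $\|h_s-h_{s'}\|>2\Delta$, then $|\Gamma_s-\Gamma_{s'}|>\Delta$ with probability above $1/2$. Pairs in $\mathcal H$ at distance greater than $2\Delta$ therefore have product measure at most $10\epsilon\le z^{-5}$.

By Markov's inequality, every $s\in\mathcal H$ outside a set of measure $z^{-2}$ is that far from at most a $z^{-3}$ measure of splits in $\mathcal H$. For these $s$, averaging over $s'$ gives

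$$\mu\big[\|h_s-h_{s'}\|^2\,\big|\,s'\in\mathcal H\big]\le4\Delta^2+4z^{-2}\le8\Delta^2.\tag{12}$$

**Step 4: A common vector of held-out scores.** A score may behave arbitrarily on its own training data, so we build $w$ from held-out values only. Define

$$\pi_i=K\mu(i\in B'\mid s'\in\mathcal H),\qquad\overline w_i=K\mu\big[\mathbf 1\{i\in B'\}h_{s'}(O_i)\,\big|\,s'\in\mathcal H\big].$$

Under $\mu$, the covariance matrix of the inclusion indicators has operator norm at most one. Cauchy–Schwarz then gives $\sum_i(\pi_i-1)^2\le K^2/\mu(\mathcal H)\le K^2z$. Consequently, $b^{-1}\sum_{i\in B}(\pi_i-1)^2h_s(O_i)^2\to0$ uniformly in $s$.

By Jensen's inequality,

$$b^{-1}\sum_{i\in B}\{\pi_ih_s(O_i)-\overline w_i\}^2\le K^2\mu\Big[b^{-1}\sum_{B\cap B'}(h_s-h_{s'})^2\,\Big|\,s'\in\mathcal H\Big].$$

Combine this with (10) and (12). For large $n$, there is $\mathcal H'\subset\mathcal H$ with $\mu(\mathcal H\setminus\mathcal H')\le2z^{-2}$ on which

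$$b^{-1}\sum_{i\in B}\{h_s(O_i)-\overline w_i\}^2\le C\Delta^2.$$

We have $|\overline w_i|\le Kn^{1/6}$. By Chebyshev's inequality, for all but a vanishing fraction of splits, the first two moments of $\overline w$ over $B$ are within $o(1)$ of its full-sample moments. By (10), for all but a vanishing fraction, the first two moments of $h_s$ over $B$ are within $o(1)$ of $0$ and $1$. Some split in $\mathcal H'$ has both properties. The full-sample mean of $\overline w$ is therefore $O(\Delta)$, and its mean square is $1+O(\Delta)$.

Center and scale $\overline w$ to obtain $w$. Then (7) holds and $\sum_i(w_i-\overline w_i)^2\le Cn\Delta^2$. With $e_{si}=h_s(O_i)-w_i$, we conclude that

$$b^{-1}\sum_{i\in B}e_{si}^2\le C\Delta^2\qquad\text{for all }s\in\mathcal H'.\tag{13}$$

**Step 5: Splicing two large statistics.** Draw $(s,s')\sim\nu_\tau$. Define

$$R=b^{-1/2}\Big(\sum_{i\in L}e_{si}-\kappa\sum_{i\in B}e_{si}\Big),$$

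and define $R'$ in the same way from $s'$ and $L'$. Since $J=Z_{s'}+b^{-1/2}(\sum_Lh_s-\sum_{L'}h_{s'})$, substitution gives the identity

$$J=(1-\kappa)\{W_s+(Z_{s'}-W_{s'})\}+\kappa Z_s+R-R'.\tag{14}$$

Given $s\in\mathcal H'$ and $\kappa\le\tau$, the term $R$ is a centered sum drawn without replacement. Its summands are $O(n^{-1/3})$, and by (13) their variances total at most $C\tau\Delta^2$. Bernstein's inequality applies to such sums (Hoeffding, 1963, Theorem 4). For large $n$ it gives

$$\nu_\tau\big(|R|>\Delta\log z\,\big|\,s,\kappa\big)\le2\exp\{-(\log z)^2/(C\tau)\}\le q/8.$$

The last inequality holds for $z\ge z_0(K)$, uniformly in $\tau\le1/2$. The same bound holds for $R'$ when $s'\in\mathcal H'$.

Let $u$ and $u'$ be the largest numbers for which the sets

$$\mathcal E=\{s\in\mathcal H':W_s\ge u\},\qquad\mathcal E'=\{s\in\mathcal H':Z_s-W_s\ge u'\}$$

each have measure at least $z^{-2}$. By Lemma 1, $\nu_\tau(\mathcal E\times\mathcal E')\ge q$.

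Remove from $\mathcal E\times\mathcal E'$ the pairs with $J\ge z$, with $\kappa>\tau$, or with $\max(|R|,|R'|)>\Delta\log z$. By (9), this removes measure at most $3q/4+o(1)$, so some pair remains. For that pair, (14) gives

$$z>(1-\kappa)(u+u')+\kappa(z-D)-2\Delta\log z.$$

Since $\kappa\le\tau\le1/2$, we obtain $u+u'\le z+2\tau D+4\Delta\log z=z+r$.

By the maximality of $u$ and $u'$, every $s\in\mathcal H'$ outside a set of measure at most $2z^{-2}$ has $W_s\le u$ and $Z_s-W_s\le u'$. This proves (8). ∎

### B.3 The Upper Bounds in Proposition 1

Take $D=z/\log^6z$ and $\tau=(\log^3z)/z$. Then $r\to0$ as $z\to\infty$, and

$$\limsup_n\Pr(\mathcal G_n^c)\le e^{-z^2/2+o(z)}=\overline\Phi(z-o(1)).$$

For each rule we choose $z$ so that rejection is impossible on $\mathcal G_n$, apart from the events of vanishing probability on which the approximations in (6) fail. Fix a small $\zeta>0$. Each bound follows on letting $x\to\infty$ and then $\zeta\to0$. In this subsection, $o(1)$ terms vanish as $n\to\infty$ and then $x\to\infty$.

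**The split quantile.** Put $z=x+2\rho\Phi^{-1}((1+\gamma)/2)-\zeta$. If $\mathsf Q_\gamma\ge x$, a fraction at least $\gamma-o(1)$ of splits have $Z_s\ge x-o(1)$. These splits lie in $\mathcal H$. By (8), all but an $o(1)$ measure of them satisfy

$$u-(z-x)-o(1)\le W_s\le u.$$

An interval of this length has $\mathcal N(0,\rho^2)$ probability at most $2\Phi((z-x)/(2\rho))-1+o(1)$. This is bounded below $\gamma$ by a positive margin, a contradiction.

**The cross-fit quantile.** Put $z=x+m_{K,\gamma}-\zeta$. If $\mathsf C_\gamma\ge x$, a fraction at least $\gamma-o(1)$ of rotations have $K^{-1}\sum_kZ_{s_k}\ge x-o(1)$. By (a), all but a fraction $Kz^{-2}$ of rotations have every $Z_{s_k}\le z$. A rotation with both properties has every $Z_{s_k}\ge z-O(1)$, so all of its splits lie in $\mathcal H$.

Thus (b) applies. After discarding a further $o(1)$ fraction of rotations, (8) holds for all $K$ splits. Average its second inequality and use $\sum_kW_{s_k}=0$. This gives $u\le z-x+o(1)$. The first inequality then gives

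$$\max_kW_{s_k}\le m_{K,\gamma}-\zeta+o(1)$$

on a fraction at least $\gamma-o(1)$ of rotations. This contradicts the definition of $m_{K,\gamma}$ and the limit law in Appendix A.2.

**The mean rule.** Put $z=x+(1-2\zeta)\rho\sqrt{2\log x}$. If $\mathsf M\ge x$, then (6) gives $\mu[(Z_s)_+^2]\ge(x-1)^2$. By (a),

$$zD\,\mu(\mathcal H^c)\le\mu\big[z^2-\min\{(Z_s)_+,z\}^2\big]\le z^2-(x-1)^2+1.$$

Hence $\mu(\mathcal H^c)\le(\log^7z)/z$, and (8) gives $\mu(W_s>u)\le2(\log^7z)/z$. Because $n\to\infty$ with $z$ fixed, the normal limit of $W_s$ applies at this probability level. For large $z$ it implies

$$u\ge u_0:=(1-\zeta)\rho\sqrt{2\log z}.$$

Outside the exceptional set in (b), every split now satisfies $Z_s\le z-u_0+1+|W_s|$. For $s\in\mathcal H$ this follows from (8), and for $s\notin\mathcal H$ it follows from $D\ge u_0$. By (a), the exceptional set contributes at most $5$ to $\mu[(Z_s)_+^2]$. Minkowski's inequality gives

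$$x-1\le\{\mu[(Z_s)_+^2]\}^{1/2}\le z-u_0+5.$$

This is false for large $x$. ∎

### B.4 The Upper Bound in Proposition 2

Let $F=\mu(Z_s\ge x)$. By (6) and the continuity of the normal law, the probability in question is $\mathbb EF^k+o(1)$, and $\mathbb EF\to\overline\Phi(x)$.

Apply Lemma 3 with $D=(k+64)(\log x)/x$, $z=x+D$, and $\tau=1/2$. Then $F=\mu(\mathcal H)$ and $r=O(x^{-1}\log^{5/2}x)$. For large $x$,

$$\limsup_n\Pr(\mathcal G_n^c)\le z^{62}e^{-z^2/2}\le x^{-k}\,\overline\Phi(x).$$

On $\mathcal G_n$, either $F<1/z$, or (8) places $W_s$ in $[u-D-r,u]$ for every $s\in\mathcal H$ outside a set of measure $4z^{-2}$. In either case, for large $n$, we have $F\le C_kx^{-1}\log^{5/2}x$, where $C_k$ depends only on $K$ and $k$. Therefore

$$\limsup_n\mathbb EF^k\le\overline\Phi(x)\big\{(C_kx^{-1}\log^{5/2}x)^{k-1}+x^{-k}\big\},$$

which implies the stated bound. ∎

## C Derivations for the Screening Learner

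### C.1 The Gaussian Limit

Fix the number of candidates $d$ in (5). Let $\overline\xi_j$ be the sample mean of candidate $j$, and put

$$G_j=\sqrt n\,\overline\xi_j,\qquad W_j=b^{-1/2}\sum_{i\in B}(\xi_{ij}-\overline\xi_j).$$

The standardized training and inference sums are, respectively,

$$U_j=\rho G_j-\frac{W_j}{\rho\sqrt K},\qquad V_j=\frac{G_j}{\sqrt K}+W_j.$$

The learner selects $\widehat\jmath=\arg\max_jU_j$, and $t_s=V_{\widehat\jmath}+o_p(1)$.

As $n\to\infty$, $G\rightsquigarrow\mathcal N(0,I_d)$. Given the data, the combinatorial central limit theorem gives $W\rightsquigarrow\mathcal N(0,\rho^2I_d)$ in probability. Over a rotation, the $K$ values of $W_j$ converge jointly to $(N_k-\overline N)_k$, independently across $j$. In the limit, $U$ and $V$ are independent standard normal vectors.

Ties have probability zero in the limit, and $V_{\widehat\jmath}^2\le\sum_jV_j^2$. The conditional law of the selected inference sums given the data, together with its mean, therefore converges in distribution to its Gaussian counterpart given $G$. Also $\mu[\widehat\sigma_s^2]\to1$ in probability. By the portmanteau theorem, it suffices to bound from below the probability of strict rejection in this limit model.

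**Lemma 4 (One Strong Candidate)** *Let $y$ be large, $0\le u\le\sqrt y$, and $1/y\le f\le1/4$. Put $\ell=\rho\sqrt K\,y-u/(\rho\sqrt K)$. There is a choice of $d$ such that, with probability at least $c_Kf\,e^{-(y+u)^2/2}$, some index $j$ satisfies*

$$G_j>\sqrt K\,y,\qquad\Pr\Big(\max_{l\ne j}U_l\ge\ell\,\Big|\,G\Big)\le f,\qquad\mathbb E(V_{j^*}^2\mid G)\le4,\tag{15}$$

*where $j^*=\arg\max_{l\ne j}U_l$ and $c_K>0$ depends only on $K$.*

**Proof:** Take $d=\lfloor f/\{2\overline\Phi(\ell)\}\rfloor$, which tends to infinity with $y$. By a union bound and Markov's inequality, the second condition fails with probability at most $1/2$. Since $V_{j^*}$ is standard normal, the third fails with probability at most $1/4$. Both are independent of $G_j$. Hence (15) has probability at least $\overline\Phi(\sqrt Ky)/4$ for each $j$.

These $d$ events are disjoint. Indeed, $G_l>\sqrt Ky$ implies $\Pr(U_l\ge\ell\mid G)\ge\Pr(W_l\le u)\ge1/2>f$. By Mills' ratio, their union has probability at least $c_Kf\exp\{-(Ky^2-\ell^2)/2\}$. Finally,

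$$Ky^2-\ell^2=y^2+2yu-\frac{u^2}{K-1}\le(y+u)^2.\qquad∎$$

On the event (15), consider a split with $W_j<u$ and $\max_{l\ne j}U_l<\ell$. It has $U_j>\ell$, so it selects $j$. Its statistic is then $G_j/\sqrt K+W_j>y+W_j$. This matches the profile (8) with $z=y+u$.

### C.2 The Lower Bounds in Proposition 1

Take $f=1/y$. The event in Lemma 4 then has probability at least $\overline\Phi(y+u+o(1))$. We choose $y$ and $u$ so that each rule strictly rejects on it.

**The mean rule.** Let $y=x+6$ and $u=\rho\sqrt{2\log y}$. Given $G$, the learner fails to select $j$ with probability at most $\overline\Phi(u/\rho)+f\le2/y$. When it fails, it selects $j^*$. Therefore

$$\mathbb E(V_{\widehat\jmath}\mid G)\ge y(1-2/y)-\mathbb E|W_j|-\mathbb E(|V_{j^*}|\mid G)\ge y-5>x.$$

This proves the lower bound in (2).

**The split quantile.** Fix $\zeta>0$. Let $u=\rho\Phi^{-1}((1+\gamma)/2)+\zeta$ and $y=x+u$. The split statistic exceeds $x$ with conditional probability at least $\Pr(|W_j|<u)-1/y$. This exceeds $\gamma$ for large $x$. Since $y+u=x+2u$, letting $\zeta\to0$ proves the lower bound in (3).

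**The cross-fit quantile.** Let $u=m_{K,\gamma}+\zeta$ and $y=x$. All $K$ splits of a rotation select $j$ with conditional probability at least

$$\Pr\{\max_k(N_k-\overline N)<u\}-K/y.$$

The maximum has a continuous, strictly increasing distribution function on $(0,\infty)$, so this probability exceeds $\gamma$ for large $x$. On these rotations the average statistic is $G_j/\sqrt K>x$. Letting $\zeta\to0$ proves the lower bound in (4). ∎

### C.3 The Lower Bound in Proposition 2

Take $f=1/4$, $u=1/x$, and $y=x+u$. Let $c$ denote positive constants depending only on $K$ and $k$. The event in Lemma 4 has probability at least $ce^{-x^2/2}\ge cx\,\overline\Phi(x)$.

Given $G$, the variable $W_j$ is independent of the other candidates. On that event, one split therefore rejects with conditional probability at least $\tfrac34\Pr(|W_j|<1/x)\ge c/x$. The $k$ splits are conditionally independent. All of them reject with probability at least $c\,\overline\Phi(x)\,x^{-(k-1)}$. ∎
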